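# Sparsity estimation from compressive projections when the basis is chosen after acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random projections reveal the sparsity of a signal from very few measurements, but they are built for one basis. This paper determines the cost of postponing the choice of that basis. A signal $x\in\mathbb R^n$ is measured with a randomized, non-adaptive matrix, which may be designed for a known library of $L$ orthonormal bases. One basis is then named, and the fraction of energy in the $k$ largest coefficients must be estimated to a fixed additive accuracy with probability $2/3$.

For large $n$, and $k$ up to a small constant multiple of $n$, we prove that the optimal number of measurements for the worst library has order $\min\{L,M(n,k)\}$. Here $M(n,k)=k\log(en/k^2)$ for $k\le\sqrt n$, and $M(n,k)=k/\log(ek^2/n)$ otherwise. Thus one of two elementary designs is minimax optimal up to constants: a separate sparse matrix for each basis, or one dense Gaussian matrix that ignores the library.

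The lower bound rests on a general inequality that limits what any matrix can gain from knowing $L$ random bases, when the signals contain a small white Gaussian component. We deduce lower bounds for selecting the sparsest basis and for tolerant sparsity testing in redundant dictionaries.

**Keywords:** Sparsity estimation, Compressed sensing, Basis selection, Sparse random matrices, Minimax lower bounds

## 1 Introduction

Gaussian measurements are universal for recovery in compressed sensing (CS): the sparsifying basis need not be known at acquisition time. The most economical sparsity estimators lack this property. Ravazzi, Fosson, Bianchi and Magli [1] estimate sparsity without recovery by means of $\gamma$-sparsified matrices, whose rows must be sparse in the basis under examination.

Among the applications suggested in [1] is choosing the basis in which a signal is sparsest. For $L$ candidate bases, the direct approach uses $L$ separate sensing matrices. One could hope to do much better, since a row can combine sparse vectors from many bases, and many queries can often share one sketch at a cost logarithmic in their number.

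We show that, in the worst case, sharing saves at most a constant factor until the library is so large that Gaussian measurements become cheaper. We also locate that point.

### 1.1 Related work

When the basis is known, sparsity measures can be estimated from sparsified projections [1], stable projections [2], and other non-Gaussian product designs [3]. In data streams, Wang [4] estimates coordinate-wise sums by harmonic decomposition of subsampled signed sums. Lin, Nguyen and Woodruff [5] sketch top-$k$ and trimmed moments. These designs all depend on the coordinate system. Best-basis CS [6] chooses a basis after acquisition, but does so while reconstructing the signal.

Barman, Bhattacharyya and Ghoshal [7] test $k$-sparsity in a known dictionary of $N$ atoms with $O(k\log N)$ Gaussian measurements at fixed accuracy. They leave lower bounds as an open question.

For Gaussian matrices, the closest work is by Carpentier and Verzelen. They found the transition at $k=\sqrt n$ and the rate $k/\log(1+k/\sqrt n)$ for sparsity testing in the Gaussian sequence model [8], and they treated Gaussian regression in [9]. The shape of $M$ is anticipated by these papers, and the statistic $G^\top y/\|y\|$ used below appears in [9]. The tests in [9] have an exactly sparse null hypothesis and assume $m\gtrsim k\log n$ measurements. Their lower bound for $k>\sqrt n$ assumes $m>k$ and has $\log n$ in place of $\log(ek^2/n)$. We need arbitrary signals and values of $m$ below $k$. Fan, Shen, Wang and Wu [10] study the related problem of learning the law of i.i.d. regression coefficients from sublinearly many samples. Lower bounds for Gaussian matrices do not by themselves apply to a matrix tailored to a library.

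Our proofs borrow Fourier deconvolution [8, 11], moment matching [12], the second-moment method for regression [13], and the conditioning argument used by Schechtman [14] for Dvoretzky's theorem.

### 1.2 Our contribution

The main result, Theorem 1, gives the non-adaptive minimax number of measurements at fixed accuracy, jointly in $n$, $k$ and $L$. It has two main ingredients.

First, Theorem 3 shows that a matrix with $m$ rows, optimized after seeing $L$ random bases, exceeds the average distinguishing power of a Gaussian matrix by only $O(\sqrt{m/L})$. This holds for any two signal distributions with second-moment matrices $O(I/n)$ and a white Gaussian component of fixed energy. Sparsity plays no role in it.

Second, Theorem 2 and Proposition 2 determine the cost with Gaussian matrices on both sides of $k=\sqrt n$. The estimator makes no assumption on the signal.

### 1.3 Outline of the paper

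Section 2 collects notation and standard tools. Section 3 states the problem and the main theorem. Sections 4 and 5 give the upper and lower bounds, Section 6 draws consequences, and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\theta\|_{(s)}$ is the Euclidean norm of the $s$ entries of $\theta$ of largest magnitude. Bases are identified with orthogonal matrices. Total variation distance is denoted by $\mathrm{TV}$, and the sub-Gaussian norm by $\|\cdot\|_{\psi_2}$.

The matrix $G\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. The letters $g,w$ denote standard Gaussian variables or vectors, independent of everything else. Constants may change from line to line. They are absolute unless a dependence is stated or shown by a subscript.

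For $N,k\ge1$, define

$$
M(N,k)=\begin{cases}k\log(eN/k^2),&k\le\sqrt N,\\ k/\log(ek^2/N),&k>\sqrt N.\end{cases}
$$

This function is nondecreasing in $N$ and satisfies

$$
M(2N,k)\le3M(N,k),\qquad \frac{k}{\log(ek^2)}\le M(N,k)\le\max\{k,2\sqrt N\}.\tag{1}
$$

### 2.2 Probabilistic tools

**(T1)** [15] If $S$ is locally Lipschitz and $p\ge2$, then
$$\|S(g)-\mathbb ES(g)\|_{L^p}\le C\sqrt p\,\big(\mathbb E\|\nabla S(g)\|^p\big)^{1/p}.$$

**(T2)** [16] Let $W$ be uniform among $m\times d$ matrices with orthonormal rows, where $m<d$. If $f$ is $K$-Lipschitz in Frobenius norm, then $\|f(W)-\mathbb Ef(W)\|_{\psi_2}\le CK/\sqrt d$.

**(T3)** (Dudley's inequality [17].) A centered separable process with $\|X_s-X_t\|_{\psi_2}\le K\,d(s,t)$ satisfies $\mathbb E\sup_tX_t\le CK\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number at radius $r$.

**(T4)** [18] If $m\le n/16$, then $GG^\top\succeq(n/4)I$ with probability at least $1-e^{-n/32}$.

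## 3 Sparsity estimation over a library: mathematical formulation

For $\theta\ne0$, let
$$\mathcal E_s(\theta)=\|\theta\|_{(s)}^2/\|\theta\|^2.$$
The sparsity degree of a compressible signal, as defined in [1, Eq. (10)], is $k_\tau(\theta)=\min\{s:\mathcal E_s(\theta)\ge1-\tau\}$.

A *library* $\mathcal L$ is a set of orthonormal bases of $\mathbb R^n$. A *scheme* consists of a random matrix $A\in\mathbb R^{m\times n}$ and a decoder, both of which may depend on $\mathcal L$ and $k$. The decoder receives $A$, the exact measurements $Ax$, and a basis $\Psi\in\mathcal L$. Its running time is unrestricted. The scheme is *$\varepsilon$-accurate* if its output satisfies

$$
\mathbb P\big(|\widehat{\mathcal E}-\mathcal E_k(\Psi^\top x)|\le\varepsilon\big)\ge2/3
\qquad\text{for every }x\ne0\text{ and }\Psi\in\mathcal L.
$$

Let $m_\varepsilon(n,k,L)$ be the least $m$ for which every library of at most $L$ bases has such a scheme. The value $L=\infty$ stands for the library of all orthonormal bases.

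**Theorem 1** *For every $\varepsilon\in(0,1/2)$ there are positive constants $c,C,n_0$, depending only on $\varepsilon$, such that for $n\ge n_0$, $1\le k\le cn$ and $1\le L\le\infty$,*

$$
c\min\{L,M(n,k)\}\le m_\varepsilon(n,k,L)\le C\min\{L,M(n,k)\}.
$$

*The lower bound also holds in the following stronger forms.*

- a) *It holds if the decoder only has to distinguish $\mathcal E_k(\Psi^\top x)\ge1-\varepsilon$ from $\mathcal E_{\lfloor cn\rfloor}(\Psi^\top x)\le\varepsilon$.*
- b) *For finite $L$, it holds with probability at least $0.9$ for a library of $L$ independent Haar-distributed bases.*
- c) *For $L=\infty$, it holds if each row of $A$ may depend on the preceding measurements.*

**Remark 1** By part a), a crude estimate of $k_\tau$ is no cheaper. For $\varepsilon\le\tau<1-\varepsilon$, the lower bound applies to deciding between $k_\tau\le k$ and $k_\tau>cn$.

## 4 Method: two sensing strategies

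In this section $\varepsilon\in(0,1/2)$ is a tuning parameter and the errors are at most $C\varepsilon$. Rescaling $\varepsilon$ gives any prescribed accuracy.

### 4.1 Reduction to thresholded energies

Put
$$H_u(t)=\sum_j(u_j^2-t)_+,\qquad t_i=\frac\varepsilon k(1+\varepsilon)^i\quad(i\ge0).$$

**Lemma 1** *If $\|u\|^2\le2$, $1\le s\le k$ and $t_I\ge2/s$, then*
$$0\le\min_{i\le I}\{st_i+H_u(t_i)\}-\|u\|_{(s)}^2\le2\varepsilon.$$

It is therefore enough to estimate $H_u$ on a grid. Both strategies use the following approximation.

**Lemma 2** *There is an explicit continuous function $\psi:[0,1/\varepsilon]\to[-1,1]$ such that*
$$q(a)=\int_0^{1/\varepsilon}(1-\cos\omega a)\,\psi(\omega)\,d\omega$$
*satisfies $|q(a)-\min\{a^2,1\}|\le C\varepsilon\min\{a^2,1\}$ for all real $a$.*

### 4.2 One sparsified matrix for each basis

The first strategy combines the sparsification of [1], with signs in place of Gaussian weights, and the harmonic method of [4]. We include it for completeness.

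**Proposition 1** *For a known basis $\Psi$ and a given $k$, one can estimate $\mathcal E_k(\Psi^\top x)$ within $C\varepsilon$, with probability at least $2/3$, from $C_\varepsilon$ non-adaptive measurements.*

### 4.3 One Gaussian matrix for all bases

Let $y=Gx+\sigma w$, where $\sigma\ge0$ may be unknown. For $h>0$, define

$$
f_h(z)=\begin{cases}
(z^2-h)_+-\mathbb E(g^2-h)_+,&h\ge\varepsilon^{-2},\\[1mm]
z^2-1-h\displaystyle\int_0^{1/\varepsilon}\Big(1-e^{\omega^2/(2h)}\cos\frac{\omega z}{\sqrt h}\Big)\psi(\omega)\,d\omega,&h<\varepsilon^{-2}.
\end{cases}
$$

**Algorithm 1** (input: $G,y,\Psi,k,\varepsilon$)

1. Compute $z=\Psi^\top G^\top y/\|y\|$.
2. Let $I$ be the first index with $t_I\ge2$. For $i\le I$, compute $\widehat H_i=m^{-1}\sum_jf_{mt_i}(z_j)$.
3. For $1\le s\le k$, return $\widehat{\mathcal E}_s=\min_{i\le I}\{st_i+\widehat H_i\}$.

**Theorem 2** *Let $1\le k\le n$, $\delta\in(0,1)$ and $\ell=\log(e/\delta)$. If $m\ge C_\varepsilon(M(n\ell,k)+\ell)$, then for each $x\ne0$, $\sigma\ge0$ and $\Psi$, with probability at least $1-\delta$,*

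$$
\max_{1\le s\le k}\left|\widehat{\mathcal E}_s-\frac{\|\Psi^\top x\|_{(s)}^2}{\|x\|^2+\sigma^2}\right|\le C\varepsilon.
$$

**Remark 2** If $\sigma^2\le\varepsilon\|x\|^2$, the curve $s\mapsto\mathcal E_s$ is estimated on $[1,k]$ within some $\varepsilon'=O(\varepsilon)$. Suppose that $\tau\ge\varepsilon'$ and $k_{\tau-\varepsilon'}\le k$. Then the first $s$ with $\widehat{\mathcal E}_s\ge1-\tau$ lies between $k_{\tau+\varepsilon'}$ and $k_{\tau-\varepsilon'}$.

## 5 Method: lower bounds

### 5.1 From Gaussian matrices to designed matrices

Fix $\eta>0$ and consider two random coefficient vectors

$$
\theta^b=\xi^b+\sqrt{\eta/n}\,w,\qquad \mathbb E[\xi^b(\xi^b)^\top]\preceq\frac2nI,\qquad b\in\{0,1\}.\tag{2}
$$

For a fixed matrix $B$, let $F(B)$ be the total variation distance between the laws of $B\theta^0$ and $B\theta^1$. If $b$ is uniform and $x=\Psi\theta^b$, the best guess of $b$ from $Ax$ succeeds with probability $(1+F(A\Psi))/2$.

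**Theorem 3** *Assume (2), let $1\le m\le n/4$, and let $\Psi_1,\dots,\Psi_L$ be independent Haar-distributed bases. Then*

$$
\mathbb E\sup_{A\in\mathbb R^{m\times n}}\frac1L\sum_{l=1}^LF(A\Psi_l)\le\mathbb EF(G)+C\sqrt{\frac m{\eta L}}.
$$

**Remark 3** The supremum is inside the expectation, so $A$ is chosen with full knowledge of the bases. The designer has about $mn$ free parameters, and the average concentrates at scale $(nL)^{-1/2}$. This is why $n$ cancels.

### 5.2 Signals that Gaussian measurements cannot distinguish

**Proposition 2** *For every sufficiently small $\eta>0$ there are $c_\eta,n_\eta>0$ with the following property. For $n\ge n_\eta$ and $1\le k\le\eta^2n$, there is a pair of the form (2) such that:*

- a) *with probability at least $0.98$, $|\|\theta^0\|-1|\le C\sqrt\eta$ and $\mathcal E_k(\theta^0)\ge1-C\eta$;*
- b) *with probability at least $0.98$, $|\|\theta^1\|-1|\le C\sqrt\eta$ and $\mathcal E_{\lfloor\eta^2n\rfloor}(\theta^1)\le C\eta$;*
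- c) *$\mathbb EF(G)\le0.01$ whenever $m\le c_\eta M(n,k)$.*

*If $k\le\sqrt n$, the law of $\theta^1$ is rotation invariant.*

For $k>\sqrt n$, the two hypotheses must be compared with each other rather than with pure noise. The next lemma does this. Its factor $\sqrt n$, where a coordinate-by-coordinate comparison would give $n$, produces the sharp logarithm in $M$.

**Lemma 3** *Let $\nu>0$. Let $\pi_0,\pi_1$ be probability measures on a compact subset of $\{a:2a^2<\nu^2\}$, each with mass at least $1/4$ at zero. Let $P_b$ be the law of $(G,G\xi+\nu w)$ with $\xi\sim\pi_b^{\otimes n}$. Put $\mu_r=\int a^r\,d(\pi_1-\pi_0)$, and write $(1-z)^{-m/2}=\sum_{r\ge0}\beta_rz^r$. Then*

$$
\mathrm{TV}(P_0,P_1)\le\sqrt n\Big(\sum_r\beta_r(2/\nu^2)^r\mu_r^2\Big)^{1/2}+n\Big(\sum_r\beta_r\nu^{-4r}\mu_{2r}^2\Big)^{1/2}.\tag{3}
$$

## 6 Results and discussion

### 6.1 Estimation compared with recovery

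Stable sparse recovery needs order $k\log(n/k)$ non-adaptive measurements, even with a randomized matrix [19]. For $k\asymp n^\alpha$ and fixed accuracy, Theorem 1 gives the following orders.

| | One known basis | Worst library of $L$ bases | All bases | Recovery |
|---|---|---|---|---|
| $0\le\alpha<1/2$ | $1$ | $\min\{L,k\log n\}$ | $k\log n$ | $k\log n$ |
| $\alpha=1/2$ | $1$ | $\min\{L,k\}$ | $k$ | $k\log n$ |
| $1/2<\alpha<1$ | $1$ | $\min\{L,k/\log n\}$ | $k/\log n$ | $k\log n$ |

In the first regime, a library of about $k\log n$ bases already makes estimation as expensive as recovery. In the third, compressibility in any given basis can be assessed from fewer than $k$ Gaussian measurements, which can later be reused for recovery.

### 6.2 Selecting the sparsest basis

A *selector* receives $(A,Ax)$ and must return, with probability at least $2/3$, a basis whose value of $\mathcal E_k$ is within $\varepsilon$ of the largest in the library.

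**Corollary 1** *Fix $\varepsilon\in(0,1/10]$. For $n\ge n_\varepsilon$, $1\le k\le c_\varepsilon n$ and $2\le L<\infty$, the optimal number $m$ of non-adaptive measurements for selection in the worst library of at most $L$ bases satisfies*

$$
c_\varepsilon\min\{L,M(n,k)\}\le m\le C_\varepsilon\min\{L\log L,\ M(n\log(eL),k)+\log L\}.
$$

### 6.3 Redundant dictionaries

**Corollary 2** *Fix $\varepsilon\in(0,1/2)$. For $n\ge n_\varepsilon$ and $1\le k\le n^{1/3}$, there is a dictionary of $N=n^2$ unit vectors for which the following task needs at least $c_\varepsilon k\log N$ non-adaptive measurements. Decide, with probability at least $2/3$, whether $x$ is within $\varepsilon\|x\|$ of the span of some $k$ atoms, or at distance at least $\|x\|/2$ from every such span.*

This is tight: $O_\varepsilon(k\log N)$ Gaussian rows approximately preserve norms on all subspaces spanned by $x$ and $k$ atoms (cf. [7, Theorem 1.5]). It answers the lower-bound question of [7] for tolerant testing in a known dictionary, at fixed accuracy and in this range of parameters. The tolerance is needed, because $k+1$ generic noiseless measurements suffice to test exact sparsity.

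## 7 Conclusions

At fixed accuracy, the non-adaptive cost of estimating compressibility in a worst-case library grows linearly with the number of bases, and then saturates at the Gaussian cost $M(n,k)$.

We have not determined the optimal dependence on $\varepsilon$, the effect of adaptivity for finite libraries, or the remaining logarithmic factors in Corollary 1. Structured libraries, such as wavelet packets, may be cheaper than the random ones used here.

## Appendix

### Proofs of results in Section 4

#### Proof of Lemma 1

For every $t\ge0$ we have $st+H_u(t)\ge\|u\|_{(s)}^2$. Equality holds when $t$ is the $s$th largest $u_j^2$, which we call $t_*$. Note that $st_*\le2$. Rounding $t_*$ up to the grid does not increase $H_u$, and it increases $st$ by at most $\max\{\varepsilon,\varepsilon st_*\}\le2\varepsilon$. $\square$

#### Proof of Lemma 2

Let $r(a)=(1-a^2)_+$, and let $K$ be the probability density proportional to $(\sin(a/4)/a)^4$. Its Fourier transform is supported in $[-1,1]$. Set $K_\varepsilon(a)=K(a/\varepsilon)/\varepsilon$, $r_\varepsilon=r*K_\varepsilon$ and $\psi(\omega)=\hat r(\omega)\hat K(\varepsilon\omega)/\pi$. Then $|\psi|\le4/(3\pi)$, and Fourier inversion gives $q(a)=r_\varepsilon(0)-r_\varepsilon(a)$.

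Since $r$ is 2-Lipschitz and $K$ has a first moment, $|r_\varepsilon-r|\le C\varepsilon$. This proves the claim for $|a|\ge1/2$. For $|a|\le1/2$,

$$
r_\varepsilon''(a)+2=2\int_{|b|>1}K_\varepsilon(a-b)\,db+2K_\varepsilon(a-1)+2K_\varepsilon(a+1)=O(\varepsilon).
$$

As $r_\varepsilon$ is even, Taylor's formula gives $|q(a)-a^2|\le C\varepsilon a^2$. $\square$

#### Proof of Proposition 1

Use $C\varepsilon^{-2}$ Gaussian rows to obtain $\widehat N$ with $|\|x\|^2/\widehat N-1|\le\varepsilon$, with probability at least $0.9$. Condition on such a value, and set $u=\Psi^\top x/\sqrt{\widehat N}$.

Let $\gamma=\varepsilon^7/k$. Let $a$ have i.i.d. entries equal to $\pm1$ with probability $\gamma/2$ each, and to zero otherwise. Measuring with the row $(\Psi a)^\top$ gives access to $Y=\langle a,u\rangle$.

Write $D(\omega)=\sum_j(1-\cos\omega u_j)\le\omega^2$. Since $\mathbb E\cos\omega Y=\prod_j(1-\gamma(1-\cos\omega u_j))$, the Bonferroni inequalities give

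$$|\gamma^{-1}\mathbb E(1-\cos\omega Y)-D(\omega)|\le\gamma\omega^4.$$

For $t\in[\varepsilon/k,3/k]$, the mean of $Z_t=\gamma^{-1}t\,q(Y/\sqrt t)$ is therefore within $\gamma/(t\varepsilon^5)\le\varepsilon$ of $\sum_jt\,q(u_j/\sqrt t)$. By Lemma 2, this sum is within $C\varepsilon$ of $\|u\|^2-H_u(t)$. Hence $|1-\mathbb EZ_t-H_u(t)|\le C\varepsilon$.

We have $|Z_t|\le C_\varepsilon$, and the interval contains at most $C_\varepsilon$ grid points. Averaging over $C_\varepsilon$ rows estimates all these means within $\varepsilon$, with probability at least $0.9$. Lemma 1 with $s=k$ finishes the proof. $\square$

#### Proof of Theorem 2

*Reduction to independent coordinates.* Put
$$\bar u=(\Psi^\top x,\sigma)/\sqrt{\|x\|^2+\sigma^2},$$
and let $u$ be its first $n$ entries. The matrix $\bar G=(G\Psi,w)$ is standard Gaussian, and $y$ is a positive multiple of $\bar G\bar u$. The component of $\bar G^\top y/\|y\|$ along $\bar u$ therefore has the $\chi_m$ law. Its orthogonal component is an independent standard Gaussian vector in $\bar u^\perp$.

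The ratio of the $\chi_m$ density to the $\mathcal N(\sqrt m,1)$ density at $r>0$ is

$$
\frac{\sqrt{2\pi}\,r^{m-1}e^{-\sqrt m\,r+m/2}}{2^{m/2-1}\Gamma(m/2)}\le e\sqrt2<4.
$$

Here we used $r^{m-1}e^{-\sqrt m r}\le m^{(m-1)/2}e^{-(m-1)}$ and $\Gamma(m/2)\ge\sqrt{2\pi}(m/2)^{(m-1)/2}e^{-m/2}$. It thus suffices to bound the failure probability by $\delta/4$ in the model $z=\sqrt m\,u+g$, with $\|u\|\le1$.

*Bias.* We claim that, for all real $a$,

$$|\mathbb Ef_h(a+g)-(a^2-h)_+|\le C\varepsilon a^2.\tag{4}$$

For $h<\varepsilon^{-2}$, the expectation is $a^2-h\,q(a/\sqrt h)$, so Lemma 2 applies.

For $h\ge\varepsilon^{-2}$, it is $\phi(a)-\phi(0)$, where $\phi(a)=\mathbb E((a+g)^2-h)_+$. If $|a|\ge\sqrt h/2$, the error is at most $2|a|+2\le C\varepsilon a^2$. If $|a|\le\sqrt h/2$, let $\varphi$ be the standard normal density. Then

$$
0\le\phi''(a)=2\,\mathbb P(|a+g|>\sqrt h)+2\sqrt h\,[\varphi(\sqrt h-a)+\varphi(\sqrt h+a)]\le C\sqrt h\,e^{-h/8}\le C\varepsilon.
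$$

Since $\phi$ is even, (4) follows. Summing over coordinates gives $|\mathbb E\widehat H_i-H_u(t_i)|\le C\varepsilon$.

*Fluctuations.* For $h\ge0$, let $S=\sum_j(z_j^2-h)_+$ and $V=(\sum_j(|z_j|-\sqrt h/2)_+^2)^{1/2}$. Then $\|\nabla S\|\le4V$, the function $V$ is 1-Lipschitz, and $\mathbb EV^2\le2m+2ne^{-h/8}$. Applying (T1) to $V$ and then to $S$ gives

$$\|S-\mathbb ES\|_{L^p}\le C\Big(\sqrt{p(m+ne^{-h/8})}+p\Big).$$

With Markov's inequality, this handles $h\ge\varepsilon^{-2}$. For smaller $h$, apply it with threshold zero to $\sum_jz_j^2$. The remaining random terms of $\sum_jf_h(z_j)$ are independent and bounded by $\varepsilon^{-3}e^{1/(2\varepsilon^2h)}$, so Hoeffding's inequality applies to them. In both cases, with probability at least $1-3e^{-p}$,

$$
\Big|\sum_j\big(f_h(z_j)-\mathbb Ef_h(z_j)\big)\Big|\le C_\varepsilon\Big(\sqrt{pm}+p+\sqrt{pn\,v(h)}\Big),\qquad v(h)=e^{1/(\varepsilon^2h)-h/8}.\tag{5}
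$$

*Union bound.* Use (5) with $h_i=mt_i$ and $p_i=\ell+i+3$. The failure probabilities sum to less than $\delta/4$. Suppose that $m\ge K(M(n\ell,k)+\ell)$, with $K$ large in terms of $\varepsilon$. By (1), $I\le C_\varepsilon\log(ek)\le C_\varepsilon M(n\ell,k)$. Hence $p_i/m\le C_\varepsilon/K$.

Put $r=m/k$ and $R=n\ell/k^2$. We have $h_i\ge\varepsilon r$ and $p_i\le C_\varepsilon\ell h_i/r$. Using $he^{-h/8}\le16e^{-h/16}$, we obtain

$$
\frac{p_in\,v(h_i)}{m^2}\le C_\varepsilon\frac R{r^3}\exp\Big(\frac1{\varepsilon^3r}-\frac{\varepsilon r}{16}\Big).
$$

If $R\ge1$, then $r\ge K\log(eR)$ and the right side is at most $C_\varepsilon/K^3$. If $R<1$, then $r\ge K/\log(e/R)$ and the exponential is at most $(e/R)^{1/2}$. The right side is then at most $C_\varepsilon\sqrt R\log^3(e/R)/K^3\le C_\varepsilon/K^3$.

For large $K$, all deviations in (5) are thus at most $\varepsilon m$. The bias bound and Lemma 1 complete the proof. $\square$

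### Proofs of results in Section 5

#### Proof of Theorem 3

The value $F(B)$ depends only on the row space of $B$, and it cannot decrease when that space grows. We may therefore restrict to matrices with $m$ orthonormal rows.

*Lipschitz bound.* For such $B$, the law of $B\theta^b$ given $\xi^b$ is $\mathcal N(B\xi^b,(\eta/n)I)$. Two Gaussians with covariance $s^2I$ and means at distance $d$ are within $d/(s\sqrt{2\pi})$ in total variation. By convexity and (2),

$$
|F(B)-F(B')|\le\sum_{b=0}^1\sqrt{\frac n{2\pi\eta}}\;\mathbb E\|(B-B')\xi^b\|\le\frac2{\sqrt\eta}\|B-B'\|_F.\tag{6}
$$

*Increments.* Let $P=A^\top A$ and $P'=A'^\top A'$. Denote the principal angles between the two row spaces by $2\alpha_1,\dots,2\alpha_m\in[0,\pi/2]$. After changing orthonormal bases within these spaces, we can write

$$A=D_cU+D_sW,\qquad A'=D_cU-D_sW.$$

Here $D_c=\operatorname{diag}(\cos\alpha_i)$, $D_s=\operatorname{diag}(\sin\alpha_i)$, and the $2m$ rows of $U$ and $W$ together are orthonormal. Moreover, $\|D_s\|\le\max_i\sin2\alpha_i=\|P-P'\|$.

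Let $\Psi$ be Haar distributed and condition on $U\Psi$. Then $W\Psi$ is a uniform orthonormal $m$-frame in a space of dimension $n-m>m$. The difference

$$F(A\Psi)-F(A'\Psi)=F(D_cU\Psi+D_sW\Psi)-F(D_cU\Psi-D_sW\Psi)$$

is odd in $W\Psi$, so its conditional mean is zero. By (6), it is $4\eta^{-1/2}\|P-P'\|$-Lipschitz in $W\Psi$. Applying (T2) conditionally yields

$$\|F(A\Psi)-F(A'\Psi)\|_{\psi_2}\le\frac{C\|P-P'\|}{\sqrt{\eta n}}.$$

*Chaining.* The row spaces of $A\Psi$ and $G$ have the same law. Hence
$$X_P=\frac1L\sum_lF(A\Psi_l)-\mathbb EF(G)$$
is a centered continuous process. By independence of the bases, $\|X_P-X_{P'}\|_{\psi_2}\le C\|P-P'\|/\sqrt{\eta nL}$.

The matrices $A$ lie in the operator-norm unit ball of a space of dimension $mn$, and $\|P-P'\|\le2\|A-A'\|$. Comparing volumes gives $\mathcal N(r)\le(1+4/r)^{mn}$ for the set of projections, whose diameter is at most one. By (T3),

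$$
\mathbb E\sup_PX_P\le\frac C{\sqrt{\eta nL}}\int_0^1\sqrt{mn\log(1+4/r)}\,dr\le C\sqrt{\frac m{\eta L}}.\qquad\square
$$

#### Proof of Lemma 3

Put $\Delta=\pi_1-\pi_0$ and $\pi_t=\pi_0+t\Delta$ for $t\in[0,1]$. Fix a test $f(G,y)\in[0,1]$, and let the entries of $\xi$ have law $\pi_t$. Denote the columns of $G$ by $G_j$, and define

$$f_j(g,v)=\mathbb E\Big[f\Big(G,\ v+\sum_{i\ne j}\xi_iG_i\Big)\,\Big|\,G_j=g\Big].$$

Differentiating the product measure and shifting the Gaussian noise gives

$$
\frac d{dt}\mathbb E_tf=\sum_j\int\mathbb Ef_j(g,ag+\nu w)\,\Delta(da)=\sum_j\mathbb E[f_j(g,\nu w)\Lambda(g,w)],\tag{7}
$$

where

$$\Lambda(g,w)=\int\exp\Big(\frac{a\langle g,w\rangle}\nu-\frac{a^2\|g\|^2}{2\nu^2}\Big)\Delta(da).$$

Given $w$, the pairs $(G_j,\xi_j)$ are independent. The centered conditional expectations of $f$ given each pair are therefore projections onto mutually orthogonal subspaces. By Bessel's inequality,

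$$\sum_j\operatorname{Var}\big(f_j(G_j,\xi_jG_j+\nu w)\mid w\big)\le\operatorname{Var}(f\mid w)\le\tfrac14.$$

Since $\pi_t(\{0\})\ge1/4$, the $j$th term is at least $\frac14\operatorname{Var}_gf_j(g,\nu w)$. Thus $R_j=f_j(g,\nu w)-\mathbb E_gf_j(g,\nu w)$ satisfies $\sum_j\mathbb ER_j^2\le1$.

Substitute $f_j=R_j+\mathbb E_gf_j$ in (7), and set $\bar\Lambda=\mathbb E_g\Lambda$. The Cauchy–Schwarz inequality and $0\le f_j\le1$ give

$$\Big|\frac d{dt}\mathbb E_tf\Big|\le\sqrt n\,\|\Lambda\|_{L^2}+n\|\bar\Lambda\|_{L^2}.$$

Integrating first over $w$ and then over $g$,

$$\|\Lambda\|_{L^2}^2=\iint(1-2aa'/\nu^2)^{-m/2}\,\Delta(da)\Delta(da').$$

The function $\bar\Lambda$ is the $\Delta$-integral of the density of $\mathcal N(0,(1+a^2/\nu^2)I)$ relative to $\mathcal N(0,I)$. Hence

$$\|\bar\Lambda\|_{L^2}^2=\iint(1-a^2a'^2/\nu^4)^{-m/2}\,\Delta(da)\Delta(da').$$

The support assumption allows both kernels to be expanded in power series. Integrating over $t$ and taking the supremum over $f$ proves (3). $\square$

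#### Proof of Proposition 2

Set $\nu^2=\eta/4$, and let $P_b$ be the law of $(G,G\xi^b+\nu w)$. By (1), we may assume $m\le n/16$. On the event in (T4), $G\theta^b$ can be generated from $G\xi^b+\nu w$ by adding independent Gaussian noise of covariance $\eta(GG^\top/n-I/4)$. Therefore

$$\mathbb EF(G)\le\mathrm{TV}(P_0,P_1)+e^{-n/32}.$$

For c), it suffices to show that $\mathrm{TV}(P_0,P_1)\le0.005$. For a) and b), we use that the Gaussian term in (2) has norm at most $2\sqrt\eta$ with probability $1-o(1)$.

**Case $k\le\sqrt n$.** Let $\xi^0$ have independent entries $\pm k^{-1/2}$ on a uniformly random set of size $k$. Let $\xi^1$ be uniform on the unit sphere. Then (2) and a) hold. Part b) follows from Markov's inequality and

$$\|\xi^1\|_{(s)}^4\le s\|\xi^1\|_4^4,\qquad\mathbb E\|\xi^1\|_4^4\le3/n.\tag{8}$$

Let $P_*$ be the law under which $y\sim\mathcal N(0,(1+\nu^2)I)$ is independent of $G$. By Mehler's formula, applied row by row, the likelihood ratios of two unit signals $u,u'$ have inner product $(1-\langle u,u'\rangle/(1+\nu^2))^{-m}$ in $L^2(P_*)$.

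Put $\lambda=m\log(1+\nu^{-2})$, and let $Z_b$ be the inner product of two independent copies of $\xi^b$. Convexity of $t\mapsto-\log(1-t/(1+\nu^2))$ on $[0,1]$ gives

$$1+\chi^2(P_b,P_*)\le\mathbb Ee^{\lambda(Z_b)_+}.$$

Suppose that $\lambda\le\kappa M(n,k)$ with $\kappa\le1$, and set $R=n/k^2\ge1$. The variable $k(Z_0)_+$ is at most the overlap of the two supports. Comparing this hypergeometric variable with a binomial one [20, Theorem 4],

$$\mathbb Ee^{\lambda(Z_0)_+}\le\exp\frac{e^{\lambda/k}-1}R\le\exp\frac{(eR)^\kappa-1}R\le e^{e\kappa}.$$

Next, $\mathbb EZ_1^2=1/n$, $\mathbb Ee^{2\lambda Z_1}\le e^{2\lambda^2/n}$, and $\lambda\le2\kappa\sqrt n$ by (1). Hence

$$\mathbb Ee^{\lambda(Z_1)_+}-1\le\lambda\,\mathbb E[(Z_1)_+e^{\lambda Z_1}]\le\frac\lambda{\sqrt n}e^{\lambda^2/n}\le2\kappa e^{4\kappa^2}.$$

For a small absolute $\kappa$, both $P_0$ and $P_1$ are within $0.0025$ of $P_*$ in total variation. This proves c).

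**Case $k>\sqrt n$.** We spend a small amount of energy on large entries in order to match many moments. Set

$$J=\lceil\log(k^2/n)\rceil+3,\qquad v_i=\frac{2k}n+\frac{i^2}\eta\quad(0\le i\le J).$$

Then $v_0<1<v_1$ and $v_J\le2J^2/\eta$. Let $\lambda_i$ be the value at $1$ of the $i$th Lagrange polynomial for these nodes, so that

$$\sum_i\lambda_iv_i^r=1\qquad(0\le r\le J).\tag{9}$$

With $s=\eta(1-v_0)\in(0,\eta)$, we have $\lambda_0=\prod_{j=1}^J(1-s/j^2)\in[1-2\eta,1]$. For $i\ge1$,

$$
|\lambda_i|=\frac s{i^2}\prod_{\substack{1\le j\le J\\ j\ne i}}\frac{j^2-s}{|j^2-i^2|}\le\frac s{i^2}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac{2\eta}{i^2}.
$$

In particular, $\sum_{i\ge1}|\lambda_i|\le4\eta$.

Let $D_v$ be the measure with mass $k/(2nv)$ at each of $\pm\sqrt{v/k}$. Its second moment is $1/n$. Define

$$
\pi_0=D_1+\sum_{i\ge1}(-\lambda_i)_+D_{v_i}+p_0\delta_0,\qquad
\pi_1=\lambda_0D_{v_0}+\sum_{i\ge1}(\lambda_i)_+D_{v_i}+p_1\delta_0,
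$$

where $p_0,p_1$ make the total masses equal to one. Since $D_{v_0}$ has mass $1/2$ and $k\le\eta^2n$, we have $p_0,p_1\ge1/4$. Take $\xi^b\sim\pi_b^{\otimes n}$. The entries are symmetric with variance at most $(1+4\eta)/n$, so (2) holds.

Under either law, the entries coming from $v_1,\dots,v_J$ have expected total energy at most $4\eta$. Their energy is thus at most $400\eta$ with probability at least $0.99$. With probability $1-o(1)$, the other nonzero entries behave as follows.

- Under $\pi_0$, they have magnitude $k^{-1/2}$ and their number lies in $[(1-\eta)k,(1+\eta)k]$.
- Under $\pi_1$, they have magnitude $\sqrt{2/n}$ and their total energy lies in $[1-3\eta,1+\eta]$.

Parts a) and b) follow from the triangle inequality.

It remains to apply Lemma 3. Its support condition holds for large $n$, because $J=O(\log n)$ and $k>\sqrt n$. The odd moments and $\mu_0$ vanish. For $r\ge1$,

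$$\mu_{2r}=\frac{k^{1-r}}n\Big(\sum_i\lambda_iv_i^{r-1}-1\Big).$$

By (9), this is zero for $r\le J+1$. For all $r$, $|\mu_{2r}|\le(3k/n)(v_J/k)^r$.

Assume that $m\le\eta^2k/(100J)$, which holds if $m\le\eta^2M(n,k)/400$. Bound each square root of a sum in (3) by the sum of the square roots. Since $\beta_r\le(e(1+m/(2r)))^r$, the first term is at most

$$\frac{3k}{\sqrt n}\sum_{r\ge J+2}\Big[e\Big(1+\frac m{4J}\Big)\frac{16J^2}{\eta^2k}\Big]^r.$$

The bracket is at most $4e/100+o(1)\le1/4$. This term is therefore at most $4^{-J-1}k/\sqrt n\le1/256$.

Since $\beta_r\le m^r\le k^r$, the second term is at most

$$3k\sum_{r\ge5}\Big(\frac{8J^2}{\eta^2\sqrt k}\Big)^r=o(1),$$

uniformly in $k>\sqrt n$. Hence $\mathrm{TV}(P_0,P_1)\le0.005$ for large $n$. $\square$

### Proof of Theorem 1

Stacking $L$ schemes from Proposition 1 uses $C_\varepsilon L$ rows. Theorem 2 with $\sigma=0$ and $\delta=1/3$ uses $C_\varepsilon M(n,k)$ rows, by (1). This proves the upper bound.

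For the lower bound, choose $\eta$ so that the quantity $C\eta$ in Proposition 2 is less than $\min\{\varepsilon,1/2-\varepsilon\}$. First let $L$ be finite, and put $m=\lfloor c\min\{L,M(n,k)\}\rfloor$ with $c\le\eta^2$ sufficiently small. The right side of Theorem 3 is then at most $0.02$. By Markov's inequality, a random library satisfies

$$\sup_{A\in\mathbb R^{m\times n}}\frac1L\sum_lF(A\Psi_l)\le0.2\tag{10}$$

with probability at least $0.9$. If $m=0$, this is trivial.

Fix such a library. Draw $b$ and $l$ uniformly and independently, set $x=\Psi_l\theta^b$, and reveal $\Psi_l$ after acquisition. By (10), every scheme with at most $m$ rows guesses $b$ correctly with probability at most $0.6$. This includes randomized schemes, by conditioning on their randomness.

On the other hand, comparing an $\varepsilon$-accurate estimate with $1/2$ guesses correctly with probability at least $0.98\cdot\frac23>0.6$. So does a solution of the decision problem in a). This proves the lower bound, a) and b) for finite $L$.

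Now let $L=\infty$ and allow adaptivity. Take $x=\Psi\theta^b$ with $\Psi$ Haar distributed. We may fix the scheme's randomness and orthonormalize its rows. Let $Q_0=I$. For $i\ge1$, let $Q_i$ be an orthogonal matrix, depending only on $y_1,\dots,y_{i-1}$, whose first $i$ rows are the first $i$ measurement vectors.

Then $Q_iQ_{i-1}^\top=\operatorname{diag}(I_{i-1},O_i)$, where the orthogonal matrix $O_i$ is determined by $\theta^b$ and the first $i-1$ rows of $Q_{i-1}\Psi$. Given its first $i-1$ rows, the remaining rows of a Haar matrix have a law invariant under left multiplication by $O_i$. By induction, $\Psi'=Q_m\Psi$ is Haar distributed and independent of $(b,\theta^b)$.

The vector $y$ consists of the first $m$ entries of $\Psi'\theta^b$, and the decoder's data $(y,\Psi)$ are a function of $(y,\Psi')$. For $m\le cM(n,k)$, its success probability is therefore at most $(1+\mathbb EF(G))/2<0.6$. This gives the same contradiction, and proves the case $L=\infty$ together with c). $\square$

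### Proof of Corollary 1

For the upper bound, estimate every $\mathcal E_k(\Psi^\top x)$ within $\varepsilon/2$, each with failure probability at most $1/(3L)$, and return a maximizer. Either Theorem 2 or medians of $O(\log L)$ repetitions of Proposition 1 provide these estimates.

For the lower bound, (1) allows us to assume $L\le n$. Use $\Psi_0=I$ and independent Haar bases $\Psi_1,\dots,\Psi_{L-1}$. Take $x=\Psi_l\theta^b$ with $l$ uniform in $\{1,\dots,L-1\}$, and let $k\le\eta^2n$. By linearity, the selector can be run on $x'=x+e_1/2$, where $e_1$ is the first coordinate vector.

The vectors $\Psi_j^\top x/\|x\|$ for $j\ne l$, and $\Psi_j^\top e_1$ for $j\ge1$, are uniform on the sphere. By (8), (T2) and a union bound, they all have $\|\cdot\|_{(k)}\le3\sqrt\eta$ with probability $1-o(1)$. Fix a library for which this has conditional probability at least $0.99$ and whose random bases satisfy (10).

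With probability at least $0.97$, we then have $\|x'\|^2=5/4+O(\sqrt\eta)$ and

$$
\mathcal E_k(\Psi_j^\top x')=O(\sqrt\eta)+\begin{cases}4/5,&j=l\text{ and }b=0,\\ 1/5,&j=0,\\ 0,&\text{otherwise.}\end{cases}
$$

For small $\eta$, a correct selector returns $\Psi_l$ exactly when $b=0$. It therefore guesses $b$ with probability at least $0.97\cdot\frac23>0.6$. This contradicts (10) if it uses at most $c\min\{L-1,M(n,k)\}$ rows. $\square$

### Proof of Corollary 2

Take the union of $L=n$ bases satisfying (10), and let $x=\Psi_l\theta^b$. For $b=0$ and small $\eta$, Proposition 2 places $x$ within $\varepsilon\|x\|$ of the span of $k$ atoms, with probability at least $0.98$.

For $b=1$, the direction of $x$ is uniform. By (T2), its projection on a fixed subspace of dimension at most $k$ has length above $1/2$ with probability at most $e^{-cn}$. There are at most $n^{2k}=e^{o(n)}$ relevant subspaces. Hence $x$ is at distance at least $\|x\|/2$ from all of them with probability $1-o(1)$.

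A successful tester thus guesses $b$ with probability above $0.6$. By (10), it needs at least $c_\varepsilon\min\{n,M(n,k)\}\ge(c_\varepsilon/6)\,k\log N$ measurements. $\square$
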